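\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Capping the Share of Growth-Rate Miners\\ with Power-Law Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a Proof-of-Work protocol can keep a cost-efficient miner from taking a majority of the hash rate by changing only the sizes of its payments. Expected issuance stays fixed, and expected revenue stays proportional to hash rate. The miners are those of Yamamoto, Laszka and Kojima: they choose their hash rate and equity freely and maximize the compound return on equity.

For Poisson payments, possibly including infinitely many small ones, we characterize the schedules under which every share above $s$ is dominated, for all costs and all concave utilities of return. Whenever these schedules admit an equilibrium, a truncated power law maximizes the equilibrium hash rate of growth-rate miners among them, for every cost profile. For $s=1/2$ it pays half of the reward to the block, and it pays each partial proof of work in proportion to the square of its difficulty.

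With one random payment per block, the cap holds only up to a finite cost advantage $K$. For fixed $s\le 1/2$, the least second moment of the reward that achieves this is of order $K^{(1-s)/s}$.
\end{abstract}

\section{Introduction}

\subsection{Background}
Proof-of-Work relies on no miner controlling half of the hash rate, and differences in cost work against this requirement. Yamamoto, Laszka and Kojima~\cite{YLK} studied \emph{growth-rate miners}, who choose their balance sheets by the Kelly criterion~\cite{Kelly}. Using a second-order approximation, they found that miner $i$ takes the share $(Y_i/H-1)/2$, where $H$ is the world hash rate and $Y_i$ is the world hash rate at which the miner breaks even. They concluded that a sufficiently cheap miner takes a majority.

Their analysis treats the reward as a constant, but a protocol can divide the same issuance into payments of many sizes. This makes no difference to a miner who maximizes expected profit. It matters to a growth-rate miner, who measures each payment against its own equity. We ask which payment sizes rule out a majority miner, and which of those choices attracts the most hash rate.

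\subsection{A Smaller Miner Can Imitate a Larger One}\label{sec:toy}
Suppose that payments larger than $b$ arrive at a rate proportional to $1/\sqrt b$, up to some largest payment. You hold 80\% of the hash rate with an equity of 64 million USD, and the other miners keep their hash rates fixed.

Now give up three quarters of your machines. Your share falls to 50\%, so payments reach you $5/8$ as often as before. Also reduce your equity by the factor $(5/8)^2$, to 25 million USD. A payment now needs to be only $(5/8)^2$ as large to give the same return on equity, and such payments are at least $8/5$ times as frequent. Hence gains above any given percentage arrive at least as often as before.

Your running cost per dollar of equity, however, has fallen to $\frac14\cdot\frac{64}{25}=64\%$ of its old value. The smaller business has the better return, and the argument never used the price of your electricity.

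\subsection{Reward Design for Growth-Rate Mining}
We call a schedule of Poisson payments \emph{$s$-safe} if every balance sheet with a share above $s$ is beaten by one alternative, simultaneously for all costs and all concave utilities of the return on equity. Theorem~\ref{thm:safe} characterizes these schedules by a single inequality.

Theorem~\ref{thm:optimal} solves the resulting design problem for growth-rate miners. Provided some hash rate is fixed or there are more than $1/s$ miners, a truncated power law has a unique equilibrium, and no $s$-safe schedule attracts more hash rate. The optimal schedule does not depend on the costs.

Theorem~\ref{thm:price} bounds the hash rate lost to the cap when costs are equal and no hash rate is fixed. In that case the optimal $1/2$-safe schedule with two additional miners beats every schedule, safe or not.

A safe schedule needs infinitely many small payments. Theorem~\ref{thm:lottery} therefore returns to the game of~\cite{YLK}, which has one payment per block, and lets that payment be random. For $s\le1/2$ it determines, up to a factor depending on $s$, the second moment needed to withstand a given cost advantage. All four theorems use exact payoffs.

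\subsection{Related Works}

\subsubsection{Concentration of Hash Rate}
Arnosti and Weinberg~\cite{AW} show that an active risk-neutral miner takes the share $1-H/Y_i$. Chen et al.~\cite{CPR} and Leshno and Strack~\cite{LS} show that symmetry and robustness to splitting and merging force a fixed budget to be divided, in expectation, in proportion to hash rate. These characterizations leave the distribution of the payments free, and that is the freedom we use.

The closest mechanism we know is HaPPY-Mine, by Kiffer and Rajaraman~\cite{KR}. It reduces concentration among risk-neutral miners by lowering the reward as the hash rate rises. Our schedules keep the issuance fixed and rely instead on the miners' objective.

\subsubsection{Risk in Mining and Contests}
FruitChains~\cite{PS}, Bobtail~\cite{BL} and StrongChain~\cite{SC} reward partial proofs of work in order to reduce variance. Theorem~\ref{thm:safe} shows that low variance alone does not give a cap, since no schedule with a finite payment rate is safe.

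Li et al.~\cite{LRS} study concentration among risk-averse miners with given wealth, and Liu and Treich~\cite{LT} compare ways of splitting a prize among risk-averse contestants. We know of no earlier work that uses the distribution of the reward to bound market shares independently of costs.

\subsubsection{Methods}
The scaling in Section~\ref{sec:toy} is the self-similarity of stable subordinators. We also use the share functions of Cornes and Hartley~\cite{CH}, the single-crossing method of Karlin and Novikoff~\cite{KN}, and an envelope argument as in Milgrom and Segal~\cite{MS}. Measuring a loss in additional participants follows Bulow and Klemperer~\cite{BK}.

\section{Mining with Reward Schedules}

\subsection{Model}
We use the homogeneous Players of~\cite{YLK} and take the block interval as the unit of time.

\medskip\noindent\textbf{Environment}
\begin{itemize}
\item $B>0$ is the expected issuance per unit of time. Difficulty adjustment keeps it independent of the hash rate.
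\item $r\ge0$ is the riskfree rate.
\item $Z\ge0$ is the hash rate of miners who make no choices.
\end{itemize}

\noindent\textbf{Players}
Each Player $i$ in a finite set $I$ has a cost rate $c_i>0$. It chooses Mining Assets $M_i\ge0$, which equal its hash rate, and Equity $E_i>0$. It borrows or lends the difference at rate $r$. We write
\[
k_i=c_i+r,\quad Y_i=\frac{B}{k_i},\quad H=Z+\sum_{j\in I}M_j,\quad M_{-i}=H-M_i,\quad p_i=\frac{M_i}{H},
\]
with $p_i=0$ if $M_i=0$. We drop the index when discussing one Player.

\medskip\noindent\textbf{Poisson Game}
A \emph{schedule} is a measure $\nu$ on $(0,\infty)$ with $\int b\,\nu(db)=B$. Its total mass may be infinite. Payments form a Poisson process with intensity $\nu$ per unit of time, and each goes to Player $i$ with probability $p_i$. A unit mass at $B$ gives the usual constant reward. Put
\[
N(b)=\nu((b,\infty)),\qquad \Lambda(b)=\int\min(t,b)\,\nu(dt)=\int_0^bN(t)\,dt,\qquad \Lambda(\infty)=B.
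\]

If a Player keeps its balance sheet at $(M,E)$, its compound return up to time $T$ is $e^{(r-kM/E)T}\prod(1+b/E)$, where the product runs over its payments. Its expected log-return rate in excess of $r$ is therefore
\begin{equation}\label{eq:payoff}
p\int U(b/E)\,\nu(db)-\frac{kM}{E}
\end{equation}
with $U(t)=\log(1+t)$. A Player with this payoff is a \emph{growth-rate Player}.

More generally, a \emph{utility} is any concave nondecreasing $U$ on $[0,\infty)$ with $U(0)=0$ and $U'(0)=1$. For example, $U(t)=((1+t)^\gamma-1)/\gamma$ with $0\ne\gamma<1$ describes a Player with power utility of the compound return.

\medskip\noindent\textbf{Nakamoto Game with a Lottery}
This is the stage game of~\cite{YLK} with the reward replaced by a random variable $\xi\ge0$ of mean $B$, independent of the winner. We call $\xi$ a \emph{lottery} and put $V=\E[\xi^2]/B^2$. Player $i$ wins with probability $p_i$ and has the payoff
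\begin{equation}\label{eq:stage}
\E\log\Bigl(1+\frac{\xi\,\mathbf 1_{\{i\text{ wins}\}}-c_iM_i-r(M_i-E_i)}{E_i}\Bigr).
\end{equation}
The logarithm of a nonpositive number is taken to be $-\infty$.

In both games an \emph{equilibrium} is a pure Nash equilibrium in the choices $(M_i,E_i)$. A Player with $M_{-i}=0$ has no best response, because it can take every payment at arbitrarily small cost. We therefore assume $M_{-i}>0$ throughout.

\subsection{Assumption on the Objective}
As in~\cite{YLK}, a Player values the rate of return and is free to choose the amount of equity that earns it. This assumption is essential. Our results do not restrain a miner who maximizes total profit, a miner who must employ a fixed amount of equity, or an attacker with motives outside the game.

\subsection{Safe Schedules and Safe Lotteries}
Fix $s\in(0,1)$ and $M_{-i}$. In the Poisson Game, one choice \emph{dominates} another if it has a strictly larger payoff~\eqref{eq:payoff} for every utility $U$ and every $k>0$. A schedule is \emph{$s$-safe} if every choice with share $p>s$ is dominated. This property does not depend on the value of $M_{-i}$.

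The \emph{power-law schedule} $\nu_s$ with largest payment $J>0$ is defined by
\[
N(b)=sBJ^{-s}b^{s-1}\quad(b<J),\qquad N(b)=0\quad(b\ge J).
\]
Equivalently, $\Lambda(b)=B\min(b/J,1)^s$.

A lottery is \emph{$(s,K)$-safe} if every best response in the Nakamoto Game has share at most $s$ whenever $M_{-i}\ge Y_i/K$. When the other miners operate near their break-even point, $K$ is roughly the factor by which Player $i$ may be cheaper than they are.

\section{Design of the Reward}

\begin{theorem}\label{thm:safe}
A schedule is $s$-safe if and only if
\begin{equation}\label{eq:safe}
bN(b)\le s\Lambda(b)\qquad\text{for all }b>0.
\end{equation}
In that case a choice with share $p>s$ and Equity $E$ is dominated by the choice with share $s$ and Equity $(s/p)^{1/(1-s)}E$. In particular, $\nu_s$ is $s$-safe, and no schedule of finite mass is.
\end{theorem}

\begin{theorem}\label{thm:optimal}
Suppose growth-rate Players with arbitrary cost rates play the Poisson Game, and $Z>0$ or $|I|>1/s$.
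\begin{enumerate}
\item Under $\nu_s$ an equilibrium exists. Its hash rates are unique and independent of $J$, and every Player in $I$ has share below $s$.
\item Let $H_s$ be its world hash rate. Every equilibrium under every $s$-safe schedule has $H\le H_s$. If $H_s>Z$, equality holds only for the schedules $\nu_s$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:price}
Suppose growth-rate Players with a common cost rate play the Poisson Game with $Z=0$. The equilibrium hash rate of $m+\lceil1/s\rceil$ Players under $\nu_s$ exceeds every equilibrium hash rate of $m$ Players under every schedule.
\end{theorem}

\begin{theorem}\label{thm:lottery}
In the Nakamoto Game, let $0<s\le1/2$, $K\ge2$ and $\eta=(1-s)/s$.
\begin{enumerate}
\item Every $(s,K)$-safe lottery has $V\ge sK^\eta/74$. No lottery is $(s,K)$-safe for all $K$.
\item There is a bounded $(s,K)$-safe lottery with $V\le2(6K)^\eta$.
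\item Suppose that, for some $Y>0$ and integer $m\ge8/s$, at least $m$ Players have $Y_i\ge Y$ and all Players have $Y_i\le KY/2$. Under the lottery of part~2 an equilibrium exists. In every equilibrium all Players in $I$ have shares below $s$, and
\[
\frac YH\le1+\frac{2m}{(m-4/s)^2}.
\]
\end{enumerate}
\end{theorem}

For comparison, the formula of~\cite{YLK} for $m$ equal Players, $Z=0$ and a constant reward is $Y/H=1+2/m$. The bound in part~3 agrees with it to first order in $1/m$, uniformly in $K$.

\subsection{Dominated Shares}
Every utility has the form $U(t)=\int\min(t,v)\,\pi(dv)$, where $\pi$ is the probability measure on $(0,\infty]$ with $\pi((t,\infty])=U'(t+)$. The first term of~\eqref{eq:payoff} is thus an average over $v$ of $p\Lambda(vE)/E$.

Assume~\eqref{eq:safe}. Since $\Lambda'=N$ almost everywhere, $\Lambda(b)/b^s$ is nonincreasing. Let $(M,E)$ have share $p>s$, and put $\lambda=(s/p)^{1/(1-s)}<1$. Let $(M',E')$ have share $s$ and $E'=\lambda E$. For all $v\in(0,\infty]$,
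\[
\frac{s\Lambda(vE')}{E'}\ge s\lambda^{s-1}\frac{\Lambda(vE)}{E}=\frac{p\Lambda(vE)}{E},
\]
so the first term of~\eqref{eq:payoff} does not decrease. Using $M=M_{-i}\,p/(1-p)$, we also get
\[
\frac{M'/E'}{M/E}=\left(\frac{p^s(1-p)^{1-s}}{s^s(1-s)^{1-s}}\right)^{1/(1-s)}<1,
\]
because $p^s(1-p)^{1-s}$ has its unique maximum at $p=s$. Hence $(M',E')$ dominates $(M,E)$.

Conversely, suppose $(M,E)$ has share $p>0$ and is dominated by some $(M',\lambda E)$ with share $p'$. Take $U(t)=\min(t,v)$ with $v\in(0,\infty]$. Letting $k\to0$ gives
\begin{equation}\label{eq:dom1}
p'\Lambda(\lambda b)\ge\lambda p\Lambda(b)\qquad\text{for all }b\in(0,\infty].
\end{equation}
Letting $k\to\infty$ gives $M'\le\lambda M$, that is,
\begin{equation}\label{eq:dom2}
p'(1-p)\le\lambda p(1-p').
\end{equation}
The case $b=\infty$ of~\eqref{eq:dom1} says $\lambda p\le p'$, and then~\eqref{eq:dom2} gives $p'\le p$. If $p'=p$, then $\lambda=1$ and the two choices coincide, which is impossible. So $p'<p$ and $\lambda<1$. Monotonicity of $N$, then~\eqref{eq:dom1}, then~\eqref{eq:dom2} yield
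\[
(1-\lambda)bN(b)\le\Lambda(b)-\Lambda(\lambda b)\le\Bigl(1-\frac{\lambda p}{p'}\Bigr)\Lambda(b)\le(1-\lambda)p\Lambda(b).
\]
For an $s$-safe schedule we obtain $bN(b)\le p\Lambda(b)$ for every $p>s$, and~\eqref{eq:safe} follows.

The schedule $\nu_s$ satisfies~\eqref{eq:safe}, with equality for $b<J$. If $\nu$ has finite mass, then $bN(b)/\Lambda(b)\to1$ as $b\to0$. This proves Theorem~\ref{thm:safe}.

\subsection{Equilibrium among Growth-Rate Players}
Put $z=1/E$ and $\psi(z)=\int\log(1+zb)\,\nu(db)$. A growth-rate Player has the payoff $p\psi(z)-kMz$. Let $Q$ be a random variable with density $N/B$, and define
\[
a(z)=\E\frac1{1+zQ},\qquad x(z)=\E\frac1{(1+zQ)^2}.
\]
Fubini's theorem gives $\psi(z)=Bz\,a(z)$ and $\psi'(z)=B\,x(z)$. Both $a$ and $x$ decrease continuously and strictly from $1$ to $0$. We can thus define a continuous \emph{share function} $S$ on $(0,\infty)$ by
\[
S(x(z))=1-\frac{x(z)}{a(z)},\qquad S=0\text{ on }[1,\infty).
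\]

\begin{lemma}\label{lem:share}
A best response exists, and every best response satisfies $p_i=S(H/Y_i)$. If $S$ is nonincreasing, this equation determines the best-response hash rate.
\end{lemma}
\begin{proof}
The payoff is $Mz\,(Ba(z)/H-k)$. If $M_{-i}\ge Y_i$, it is negative for all $M>0$. Then $M=0$ is optimal and the equation holds.

If $M_{-i}<Y_i$, the payoff is positive for small $M$ and $z$. Positivity requires $H<Y_i$ and $a(z)>M_{-i}/Y_i$, which bound $M$ and $z$. The payoff extends continuously by $0$ to $M=0$ and to $z=0$, so it has an interior maximum. The first-order conditions are $\psi'(z)=kH$ and $(1-p)\psi(z)=kHz$. They say that $x(z)=H/Y_i$ and $1-p=x(z)/a(z)$.

For fixed $M_{-i}$, both $p_i$ and $H$ increase strictly with $M_i$. If $S$ is nonincreasing, the equation therefore has at most one solution.
\end{proof}

Under $\nu_s$, the variable $Q/J$ has density $st^{s-1}$ on $(0,1)$. With $w=zJ$, the functions $a$ and $x$ become
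\[
a_s(w)=\int_0^1\frac{st^{s-1}}{1+wt}\,dt,\qquad x_s(w)=\int_0^1\frac{st^{s-1}}{(1+wt)^2}\,dt.
\]
Integrating the $t$-derivative of $st^s/(1+wt)$ over $(0,1)$ gives $x_s=(1-s)a_s+s/(1+w)$. The share function $S_s$ of $\nu_s$ is therefore
\begin{equation}\label{eq:Ss}
S_s(x_s(w))=s\Bigl(1-\frac1{(1+w)a_s(w)}\Bigr),
\end{equation}
which does not involve $J$.

For $t<1$, the ratio $(1+w)/(1+wt)$ increases strictly in $w$ from $1$ to $1/t$. Since $\int_0^1t^{s-2}dt=\infty$, the product $(1+w)a_s(w)$ increases strictly from $1$ to $\infty$. So $S_s$ decreases strictly from $s$ to $0$ on $(0,1]$.

By Lemma~\ref{lem:share}, the equilibrium hash rates are exactly $M_i=HS_s(H/Y_i)$, where
\begin{equation}\label{eq:clear}
\sum_{i\in I}S_s(H/Y_i)+\frac ZH=1.
\end{equation}
The left side is continuous, decreases strictly while it is positive, and tends to $0$ as $H\to\infty$. As $H\to0$ it tends to $\infty$ if $Z>0$ and to $s|I|$ otherwise. Hence there is exactly one solution $H_s$. This proves part~1 of Theorem~\ref{thm:optimal}.

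\subsection{Optimal Schedule}

\begin{lemma}\label{lem:cross}
If $\nu$ is $s$-safe and is not one of the schedules $\nu_s$, then $S<S_s$ on $(0,1)$.
\end{lemma}
\begin{proof}
Fix $z>0$ and choose $w$ with $x_s(w)=x(z)$. We must show $a(z)<a_s(w)$.

Let $C(t)=\Lambda(t/z)/B$ be the distribution function of $zQ$. Its counterpart for the power law is $C_w(t)=\min(t/w,1)^s$. By Theorem~\ref{thm:safe}, the ratio $C/C_w$ is nonincreasing on $(0,w]$, and it is at most $1$ on $[w,\infty)$. So there is $t_0\in[0,w]$ such that $C\ge C_w$ before $t_0$ and $C\le C_w$ after $t_0$.

By Fubini's theorem,
\[
a(z)=\int_0^\infty\frac{C(t)}{(1+t)^2}\,dt,\qquad x(z)=2\int_0^\infty\frac{C(t)}{(1+t)^3}\,dt,
\]
and the same formulas with $C_w$ give $a_s(w)$ and $x_s(w)$. The choice of $w$ means that $\int(C-C_w)(1+t)^{-3}dt=0$. Subtracting $1+t_0$ times this identity, we obtain
\[
a(z)-a_s(w)=\int_0^\infty\frac{(C(t)-C_w(t))(t-t_0)}{(1+t)^3}\,dt\le0.
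\]
Equality would force $C=C_w$, that is, $\nu=\nu_s$ with $J=w/z$.
\end{proof}

At an equilibrium under an $s$-safe schedule, Lemma~\ref{lem:share} gives $\sum_iS(H/Y_i)+Z/H=1$. By Lemma~\ref{lem:cross}, the left side of~\eqref{eq:clear} is at least $1$ at this $H$, so $H\le H_s$. If $H=H_s>Z$, then $H/Y_i<1$ for some $i$, and Lemma~\ref{lem:cross} forces the schedule to be $\nu_s$. This proves Theorem~\ref{thm:optimal}.

In the excluded case, where $Z=0$ and $|I|\le1/s$, the shares sum to less than $1$. Then no $s$-safe schedule has an equilibrium.

\subsection{Hash Rate Lost to the Cap}
For every schedule, $a(z)^2\le x(z)$. Hence for $0<x<1$,
\begin{equation}\label{eq:any}
S(x)\le1-\sqrt x,\qquad\text{and so}\qquad\frac1{S(x)}\ge\frac{1+\sqrt x}{1-x}>\frac{1+x}{1-x}.
\end{equation}

For $\nu_s$, let $\kappa=\E[Q/J]=s/(1+s)$. Jensen's inequality gives $a_s(w)\ge1/(1+\kappa w)$, so~\eqref{eq:Ss} implies $S_s\ge\kappa w/(1+w)$. The probability measure $b\,\nu_s(db)/B$ has mean $2\E[Q]=2\kappa J$. Applying Jensen's inequality to it gives
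\[
x_s(w)=\frac1B\int\frac{b\,\nu_s(db)}{1+zb}\ge\frac1{1+2\kappa w}.
\]
With $x=x_s(w)$, these bounds and~\eqref{eq:any} show that every schedule satisfies
\[
\frac1{S_s(x)}\le\frac1\kappa+\frac1{\kappa w}\le\frac1s+\frac{1+x}{1-x}<\frac1s+\frac1{S(x)}.
\]

At an equilibrium of $m$ Players with a common break-even rate $Y$ and $Z=0$, we have $S(H/Y)=1/m$. Hence $(m+\lceil1/s\rceil)\,S_s(H/Y)>1$, and the solution of~\eqref{eq:clear} for $m+\lceil1/s\rceil$ Players exceeds $H$. This proves Theorem~\ref{thm:price}.

\subsection{One Payment per Block}
In the Nakamoto Game, the payoff~\eqref{eq:stage} is finite exactly when $(1+r)E>kM$. Put $z=1/((1+r)E-kM)$, which ranges over $(0,\infty)$, and $\psi(z)=\E\log(1+z\xi)$. After subtracting $\log(1+r)$, the payoff is
\begin{equation}\label{eq:u}
u=p\psi(z)-\log(1+zkM).
\end{equation}

\begin{lemma}\label{lem:nak}
If $M_{-i}\ge Y_i$, the best responses are the choices with $M=0$. Otherwise a best response exists, and each one has $u>0$ and satisfies
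\begin{equation}\label{eq:foc}
p(1-p)\psi(z)=pz\psi'(z)=\theta,\qquad\text{where }\theta=\frac{zkM}{1+zkM}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:br}. To obtain the lower bound on $V$, we show that a cap forces the optimal growth rate to rise quickly as competition falls, while also keeping it bounded.

Normalize $B=1$ and put $x=M_{-i}/Y_i\in(0,1)$, so that $kM=xp/(1-p)$. Let $\Gamma(x)>0$ be the maximum of~\eqref{eq:u} over $(p,z)$. For fixed $(p,z)$ we have $-x\,\partial u/\partial x=\theta\in[0,1)$, so $\Gamma$ is Lipschitz in $\log x$. Wherever $\Gamma$ is differentiable, $-x\Gamma'(x)$ equals $\theta$ at any maximizer. Indeed, the payoff of that maximizer, as a function of $x$, touches $\Gamma$ from below.

Suppose the lottery is $(s,K)$-safe and $1/K\le x<1$. At a maximizer we have $p\le s$, and~\eqref{eq:foc} gives
\[
\Gamma(x)=\frac\theta{1-p}+\log(1-\theta)\le\frac{p\,\theta}{1-p}\le\frac\theta\eta.
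\]
Thus $-x\Gamma'\ge\eta\Gamma$ almost everywhere, and $x^\eta\Gamma(x)$ is nonincreasing on $[1/K,1)$. Also $z\psi'(z)<1$, so $\theta<s$ and $\Gamma(x)\le s/\eta$. Since $1/K\le1-s$ and $(1-s)^\eta\ge1/e$, we conclude that
\begin{equation}\label{eq:env}
K^\eta\,\Gamma(1-s)\le e\,\Gamma(1/K)\le\frac{es}{\eta}.
\end{equation}
For a fixed lottery this fails when $K$ is large, so no lottery is safe for all $K$.

We may now assume $V<\infty$. Then $u\ge p(z-Vz^2/2)-zxp/(1-p)$. Take $x=1-s$, $p=s/3$ and $z=2s/(3V)$. Since $1-x/(1-p)\ge2s/3$, this gives $\Gamma(1-s)\ge2s^3/(27V)$. By~\eqref{eq:env},
\[
V\ge\frac{2s(1-s)}{27e}K^\eta\ge\frac{sK^\eta}{74}.
\]
This proves part~1 of Theorem~\ref{thm:lottery}.

For parts~2 and~3, let $J=(6K-1)^{1/s}$ and pay $\xi=B\xi_0/(3K)$, where
\begin{equation}\label{eq:lottery}
\Pr(\xi_0>b)=
\begin{cases}
1,& b<1,\\
\frac s2\,b^{s-1},& 1\le b<J,\\
0,& b\ge J.
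\end{cases}
\end{equation}
Most blocks receive a base reward, and the rest receive a truncated power law. Appendix~\ref{app:lottery} verifies the stated properties.

\section{Implications in Practice}

\subsection{Example}
Say that a hash has \emph{quality} $\delta$ if the highest difficulty it meets is $\delta$ times the block difficulty. Hashes of quality at least $\delta$ arrive at rate $1/\delta$. In the idealization that hashes of arbitrarily low quality can be submitted, paying
\[
sB\,\min(\delta,1)^{1/(1-s)}
\]
for every hash implements $\nu_s$ with $J=sB$.

For $s=1/2$, a block earns $B/2$ and a partial proof earns $\delta^2B/2$. The variance of a miner's revenue is one third of its value under the constant reward. Substituting $w=\tan^2\varphi$ in~\eqref{eq:Ss} gives the shares in closed form:
\[
\frac H{Y_i}=\frac{\varphi\cot\varphi+\cos^2\varphi}{2},\qquad
p_i=\frac12\Bigl(1-\frac{\sin2\varphi}{2\varphi}\Bigr),\qquad0<\varphi<\frac\pi2.
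\]
Under the constant reward, the Poisson Game has $S(x)=1-(1-x)/\log(1/x)$. The rounded shares of a growth-rate Player compare as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$Y_i/H$ & 1.25 & 2 & 5 & 20 & 100\\ \hline
Constant reward & 10.4\% & 27.9\% & 50.3\% & 68.3\% & 78.5\%\\
Schedule $\nu_{1/2}$ & 10.1\% & 25.6\% & 40.9\% & 47.9\% & 49.6\%
\end{tabular}
\end{center}

Ordinary miners are hardly affected. Ten equal Players with $Z=0$ supply about 80.2\% of the break-even hash rate under $\nu_{1/2}$, against 80.7\% under the constant reward. By~\eqref{eq:any}, no schedule obtains more than 81\% from them.

\subsection{Finitely Many Payments}
A real ledger records finitely many payments, so Theorem~\ref{thm:lottery} is the more realistic guarantee. For a cap of one half, the required $V$ grows linearly in $K$. For a cap of one third, it grows quadratically.

Faster blocks can offset this extra risk. Dividing the block interval, $B$, $c_i$ and $r$ by $n$ leaves the equilibrium hash rates unchanged, as one sees by rescaling $z$ in~\eqref{eq:u}. It divides the variance of a miner's revenue per unit of real time by $n$.

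\subsection{Mining Pools}
A Risk-Sharing pool acts as a single Player with the combined Mining Assets of its members~\cite{YLK}. Under an $s$-safe schedule, a pool with share above $s$ therefore improves its return by shrinking, whatever its members' costs. Using several identities does not change this, since the payments depend only on total hash rate.

The schedule does not prevent Players from merging. We also have not modeled the withholding or censorship of partial proofs.

\section{Conclusions}
When miners optimize the return on freely chosen equity, the sizes of the payments can limit their market shares. We characterized the Poisson schedules that make every share above $s$ dominated, and showed that a truncated power law attracts the most hash rate from growth-rate miners among them. For one payment per block and $s\le1/2$, we determined the order of the second moment needed against a given cost advantage. The best constant in that bound remains open.

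\appendix

\section{Best Responses in the Nakamoto Game}\label{app:br}

\begin{proof}[Proof of Lemma~\ref{lem:nak}]
Jensen's inequality gives $p\psi(z)\le\log(1+zpB)$. So $u<0$ if $M>0$ and $H>Y_i$, which settles the case $M_{-i}\ge Y_i$.

Let $M_{-i}<Y_i$. As $z\to0$ we have $u/z\to M(B/H-k)$, so $u$ takes positive values. Positivity requires $H<Y_i$, that is, $p<p_1:=1-M_{-i}/Y_i$. For such $p$, concavity of the logarithm and $M\ge pM_{-i}$ give
\[
u\le p\Bigl(\log(1+Bz)-\frac1{p_1}\log(1+p_1kM_{-i}z)\Bigr).
\]
The bracket is negative for large $z$, because $p_1<1$. Thus $M$ and $z$ are bounded where $u>0$. Since $u$ extends continuously by $0$ to $M=0$ and to $z=0$, it has an interior maximum. The equations $M\,\partial u/\partial M=z\,\partial u/\partial z=0$ are~\eqref{eq:foc}.
\end{proof}

Define the following functions of $z$:
\[
y=z\psi',\qquad\sigma=1-\frac y\psi,\qquad\beta=-\frac{z\psi''}{\psi'},\qquad h=\frac{\psi'}{1-\sigma y},\qquad\chi=(1-\sigma)h.
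\]
Conditions~\eqref{eq:foc} then read
\begin{equation}\label{eq:param}
p=\sigma(z),\qquad kH=h(z),\qquad kM_{-i}=\chi(z).
\end{equation}

Put $q=z\xi/(1+z\xi)$. Then $y=\E q\in(0,1)$ and $\beta y=\E q^2\ge y^2$. Moreover,
\[
\psi=\E[-\log(1-q)]\ge-\log(1-y)>\frac{y}{1-y/2}.
\]
Hence
\begin{equation}\label{eq:basic}
\beta\ge y,\qquad y/2<\sigma<1,\qquad\chi\le\psi'\le h\le\psi/z.
\end{equation}
From $zy'=y(1-\beta)$ and $z\sigma'=(1-\sigma)(\beta-\sigma)$ we obtain
\begin{equation}\label{eq:deriv}
\frac{zh'}h=-\frac{\beta(1-y+\sigma y)-\sigma^2y}{1-\sigma y},\qquad
\frac{z\chi'}\chi=-\frac{\beta(2-y)-\sigma}{1-\sigma y}.
\end{equation}

Since $\beta\ge y$ and $1-y+\sigma y\ge\sigma$, the function $h$ is strictly decreasing. By~\eqref{eq:basic}, it maps $(0,\infty)$ onto $(0,B)$. Define $\tilde S(h(z)/B)=\sigma(z)$, and $\tilde S=0$ on $[1,\infty)$. This function is continuous, since $\sigma\to0$ as $z\to0$. Every best response satisfies $p_i=\tilde S(H/Y_i)$.

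\section{Proof of Parts 2 and 3 of Theorem~\ref{thm:lottery}}\label{app:lottery}

The variable in~\eqref{eq:lottery} has mean $(1+J^s)/2=3K$. We choose the unit of money so that $\xi=\xi_0$ and $B=3K$. Since $\xi\le J$,
\[
V\le J/B\le2J^{1-s}\le2(6K)^\eta.
\]

Write $\alpha=1-s$. Consider~\eqref{eq:lottery} with a general coefficient $\varepsilon\in(0,1)$ in place of $s/2$. For a continuously differentiable function $f$, put
\[
\Phi(z)=\E f(z\xi)=f(z)+\varepsilon z^\alpha\int_z^{Jz}f'(v)v^{-\alpha}\,dv.
\]
Differentiation gives
\begin{equation}\label{eq:id}
z\Phi'-\alpha\Phi=(1-\varepsilon)zf'(z)-\alpha f(z)+\varepsilon J^szf'(Jz).
\end{equation}

\medskip\noindent\textbf{The cap.}
Let $\varepsilon=s/2$ and $z_*=s/(2\alpha)\le1/2$. For $z\le z_*$ we have $(1-\varepsilon)/(1+z)\ge\alpha$. Apply~\eqref{eq:id} to $f(v)=\log(1+v)$ and use $f(z)\le z$. This gives $z\psi'>\alpha\psi$, so $\sigma<s$ on $(0,z_*]$.

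Next, since $z_*^{-s}\le(2/s)^s\le2$ for $s\le1/2$,
\begin{equation}\label{eq:zstar}
\psi'(z_*)\le\E\min(\xi,1/z_*)\le\frac{1+z_*^{-s}}2\le\frac32.
\end{equation}
As $\sigma y<1/2$ at $z_*$, it follows that $h(z_*)<3=B/K$. Because $h$ decreases, $h(z)\ge B/K$ implies $z<z_*$. Therefore
\begin{equation}\label{eq:cap}
\tilde S(x)<s\qquad\text{for all }x\ge1/K.
\end{equation}
If $M_{-i}\ge Y_i/K$, then $H/Y_i\ge1/K$, so every best response has share below $s$. This proves part~2.

\medskip\noindent\textbf{The hash rate.}
Put $w=Jz$ and
\[
g(v)=\log(1+v)-\frac v{1+v}=\int_0^v\frac{t\,dt}{(1+t)^2},\qquad\Delta(z)=\E g(z\xi)=\sigma\psi.
\]
Let the subscript $1$ refer to the lottery with $\varepsilon=s$, whose mean is $J^s$. Our lottery is an equal mixture of that lottery and the constant $1$. Hence $\Delta\ge\Delta_1/2$ and $\psi\le\psi_1$, so $\sigma\ge\sigma_1/2$.

Identity~\eqref{eq:id} with $\varepsilon=s$ and $f(v)=\log(1+v)$ gives
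\[
(s-\sigma_1)\psi_1=-\alpha g(z)+\frac{sJ^sz}{1+w}\le\frac{sJ^sz}{1+w}.
\]
Also $\psi_1=J^sz\,\E[1/(1+zQ_1)]$, where $Q_1$ has the nonincreasing density $J^{-s}\Pr(\xi_1>b)$ on $[0,J]$. Thus $\E Q_1\le J/2$, and Jensen's inequality gives $\psi_1\ge J^sz/(1+w/2)$. Combining these bounds,
\begin{equation}\label{eq:low}
\sigma\ge\frac{\sigma_1}{2}\ge\frac s4\cdot\frac w{1+w}.
\end{equation}

From $g(v)\ge v^2/(2(1+v)^2)$ and $\psi\le Bz$ we get $\sigma\ge z\E[\xi^2]/(2B(1+w)^2)$. Jensen's inequality for the size-biased law of $\xi$ then yields
\[
\frac Bh\le\frac B{\psi'}\le1+\frac{z\E[\xi^2]}B\le1+2\sigma(1+w)^2.
\]
If $\sigma\le1/m$, then~\eqref{eq:low} gives $1+w\le m/(m-4/s)$. Therefore
\begin{equation}\label{eq:rho}
\tilde S(x)\le\frac1m\quad\text{implies}\quad\frac1x\le\rho:=1+\frac{2m}{(m-4/s)^2}.
\end{equation}
For $m\ge8/s$ we have $\rho\le1+8/m\le3/2$.

In any equilibrium, one of the $m$ Players with $Y_i\ge Y$ has share at most $1/m$. By~\eqref{eq:rho}, $Y/H\le\rho$. In particular $H>Y/2\ge Y_i/K$ for all $i$, so all shares are below $s$ by~\eqref{eq:cap}.

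\medskip\noindent\textbf{Existence.}
We first show that $\chi$ decreases strictly on $(0,z_*]$. Apply~\eqref{eq:id} with $\varepsilon=s/2$ and $f=g$. Since $g(z)\le z^2/2$, for $z\le z_*$ we get
\[
z\Delta'-\alpha\Delta\ge\frac{\alpha z^2}{1+z}-\frac{\alpha z^2}2\ge0.
\]
Here $z\Delta'=\beta y$, $\Delta=\sigma y/(1-\sigma)$ and $\alpha\ge1/2$. Hence $2\beta(1-\sigma)\ge\sigma$. By~\eqref{eq:basic} we have $2-y>2(1-\sigma)$, so $\beta(2-y)>\sigma$. Now~\eqref{eq:deriv} gives $\chi'<0$.

The continuous function $\sum_i\tilde S(H/Y_i)+Z/H$ exceeds $1$ at $H=Y/2$, by~\eqref{eq:rho}, and tends to $0$ as $H\to\infty$. Choose $H>Y/2$ at which it equals $1$, and set $M_i=H\tilde S(H/Y_i)$. If $Y_i\le H$, then $M_i=0$, which is a best response by Lemma~\ref{lem:nak}.

If $Y_i>H$, define $z_i$ by $h(z_i)=k_iH$ and choose the corresponding Equity. Since $k_iH>B/K=3$, we have $z_i<z_*$ and
\[
\chi(z_i)=(1-\sigma(z_i))\,k_iH=k_iM_{-i}>\frac32.
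\]
By Lemma~\ref{lem:nak} and~\eqref{eq:param}, a best response exists, and its value of $z$ solves $\chi(z)=k_iM_{-i}$. For $z\ge z_*$, \eqref{eq:basic} and~\eqref{eq:zstar} give $\chi(z)\le\psi'(z_*)\le3/2$. On $(0,z_*]$ the function $\chi$ is strictly decreasing. So $z_i$ is the only solution, and the proposed choice is the best response. The profile is an equilibrium, which completes the proof of Theorem~\ref{thm:lottery}.

\end{document}
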